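# Collision Distances of Nonlinear Feature Extractors under Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Cullina score a wide feature extractor $f$ by following it with an $m$-row Gaussian matrix $A$ and asking how far two examples must move before their images under $Af$ coincide. They determine this distance when $f$ is linear, perturbations are measured in $\ell_2$, and $m$ is small, always far below the square root of the input dimension. We determine it for nonlinear feature extractors, including bi-Lipschitz networks and ReLU layers with enough active units. The result holds for every $\ell_p$ norm with $2\le p\le\infty$ and for $m$ up to a small multiple of the stable rank, which is the optimal range. The proof shows that the projected image of a perturbation ball is nearly a solid Euclidean ball, whose radius is the Gaussian width of the unprojected image. The Dvoretzky–Milman theorem says this about the convex hull of the image. We prove it for the image itself, as exact collisions require.

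## 1 Introduction

If an adversary can move two examples of different classes to inputs with the same features, no classifier built on those features labels both correctly. Bhagoji et al. (2023) used the smallest budget producing such a collision to measure the robustness of a feature extractor. An injective extractor has only trivial collisions, so Wang and Cullina first project the features to $\mathbb R^m$ with a Gaussian matrix.

Their main theoretical result concerns a linear extractor $L$ and an $\ell_2$ adversary. For suitable $m$, the collision distance between $x$ and $x'$ concentrates around
$$\frac{\sqrt m\,\|L(x-x')\|_2}{2\|L\|_F}.\tag{1}$$
The extractors in their experiments are nonlinear. They point out that (1) has no evident nonlinear counterpart, and that one would like to know how to choose $m$ so that the distance still concentrates. They also leave guarantees for $\ell_\infty$ open.

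The obstacle is the loss of convexity. A linear map sends a perturbation ball to a convex set, and two compact convex sets meet whenever no hyperplane separates them. The images of two balls under a network can interlace without touching.

**Contributions.** We prove a Dvoretzky–Milman theorem without convex hulls, for Lipschitz extractors whose features respond to random input noise. It gives the nonlinear form of (1), with the exact leading constant, for $\ell_2$, $\ell_\infty$ and the norms between them. No smoothness is assumed, and no bound depends on the number of neurons or linear regions. The admissible projection dimension is proportional to the stable rank, with no logarithmic loss. We deduce that the distance concentrates for most large $m$ in this range, and we show that exceptional values of $m$ can occur.

## 2 Related Work

**Projections of Convex Sets.** A low-dimensional Gaussian image of a symmetric convex body is close to a ball whose radius is the Gaussian width of the body (Milman, 1971; Gordon, 1985). Mourtada (2026) gives recent estimates of the inradius of such images. Amelunxen et al. (2014) locate the dimension at which a random subspace starts to meet a convex cone, and Bandeira et al. (2014) apply this to collisions between convex classes. For a nonconvex set, these results guarantee an intersection only with the convex hull, as Larsen et al. (2022) note.

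**Linear Sketches.** For linear extractors and the $\ell_2$ norm, the squared collision distance is a quadratic form in a random projection. Under spectral assumptions, random matrix theory gives ridge-type formulas for such projections that go beyond (1) (Dereziński et al., 2020; Dereziński & Rebrova, 2022; Cheng & Montanari, 2022). We claim no novelty for the linear case.

**Nonconvex Sets and Random Equations.** Peres & Schlag (2000) show that generic projections of sets of large dimension have nonempty interior, without identifying the region covered. Montanari & Subag (2023) bound the solvability threshold of rotationally invariant Gaussian equations on the sphere. One of their upper bounds is given by a Gaussian width, and their lower bound does not match it in general. We assume no symmetry and obtain matching bounds when the number of equations is small relative to the stable rank.

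**Sources of the Method.** Our local construction is a smoothed version of the single gradient step used to attack random networks (Daniely & Schacham, 2020; Bubeck et al., 2021). We combine it with nets as in Milman's proof, a partition of unity as in Michael's selection theorem, and a fixed point argument of Poincaré–Miranda type.

## 3 Framework

Inputs lie in $\mathbb R^n$ with the $\ell_p$ norm $\|\cdot\|$, where $2\le p\le\infty$ and $1/p+1/q=1$. The closed ball in this norm is $B(x,t)$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the Euclidean unit ball of the space at hand. The variance of a random vector is the trace of its covariance. Appendix A collects the notation.

### 3.1 Collision Distance and Local Width

Let $f:\mathbb R^n\to\mathbb R^N$ be continuous, and let $A\in\mathbb R^{m\times N}$ have independent standard Gaussian entries. The collision distance of Wang and Cullina is
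$$d(x,x')=\min\{t\ge0:\ Af(B(x,t))\cap Af(B(x',t))\neq\emptyset\}.$$
The Gaussian width of a bounded set $Y$ is $w(Y)=E\sup_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector. The *local width* of $f$ is
$$w_x(t)=w\big(f(B(x,t))\big).$$
It is the expected amount by which an adversary with budget $t$ can raise one random linear readout of the features.

### 3.2 Regular Feature Extractors

We compare $f$ with a nonzero linear map $L$ on $\mathbb R^n$ whose columns are orthogonal, with lengths $\sigma_1,\dots,\sigma_n$. For $p=2$ this allows every $L$, since we may take its right singular vectors as input coordinates. Define
$$S=\|\sigma\|_q,\qquad R=\max_{\|z\|\le1}|Lz|,\qquad r=S^2/R^2.$$
For $p=2$, $r$ is the stable rank of $L$. If all $\sigma_i$ are equal, then $r=n$ for every $p$.

A *band* is a nonempty set $I=\{i:s_1\le\sigma_i\le s_2\}$ with $s_1>0$. A *band noise* is a random vector $\xi$ supported on a band $I$, such that the variables $\sigma_i\xi_i$, $i\in I$, are independent and uniform on a common interval $[-\ell,\ell]$.

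**Definition.** Let $0<\lambda\le1$. The extractor $f$ is *$(L,\lambda)$-regular* on a set $U$ if
$$|f(z)-f(z')|\le|L(z-z')|\qquad\text{and}\qquad \operatorname{Var}f(z+\xi)\ge\lambda^2E|L\xi|^2\tag{2}$$
for all $z,z'\in U$ and every band noise $\xi$ for which $z+\xi$ stays in $U$.

When $L$ is a multiple of the identity, there is only one band, and the second condition concerns ordinary uniform pixel noise. There are two basic examples.

**Bi-Lipschitz networks.** Suppose $\lambda|L(z-z')|\le|f(z)-f(z')|\le|L(z-z')|$. Then $f$ is regular, because a variance is half the expected squared distance between independent copies. This covers $f=L$, with $\lambda=1$. It also covers any composition of injective affine layers and leaky ReLUs, with $1/\lambda$ equal to its distortion.

**ReLU layers.** Let $f(z)=(Vz+b)_+$, and let $V_z$ consist of the rows with $(Vz+b)_i\ge0$. If $s\ge0$ and $X$ is symmetric, then $E[(s+X)_+X]\ge EX^2/2$, so $\operatorname{Var}(s+X)_+\ge EX^2/4$. Thus $f$ is regular on $U$ with
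$$L=\|V\|_{\rm op}\,\mathrm{Id},\qquad \lambda^2=\inf_{z\in U}\frac{\|V_z\|_F^2}{4n\|V\|_{\rm op}^2},$$
provided this infimum is positive. Injectivity is not needed.

## 4 The Collision Distance of a Nonlinear Feature Extractor

**Proposition 1** (Informal version)**.** *Let $f$ be $(L,\lambda)$-regular, with $\lambda$ fixed and $m\ll r$. With high probability, and up to factors $1+o(1)$ in the budget and the radius, $Af(B(x,t))$ is the solid Euclidean ball with center $Af(x)$ and radius $w_x(t)$. In the same sense, $d(x,x')$ is the budget $t$ at which*
$$w_x(t)+w_{x'}(t)=|A(f(x)-f(x'))|.$$
*If also $m\gg1$, the right side can be replaced by $\sqrt m\,|f(x)-f(x')|$.*

Propositions 2 and 3 in Appendix B make this precise.

### 4.1 Linear Feature Extractors

For $f=L$ and $p=2$, we have $w_x(t)=tE|L^Tg|=(1+O(1/r))\,t\|L\|_F$. We recover (1) whenever $1\ll m\ll r$. Wang and Cullina require $m\ll\sqrt{r_4}$, or $m\ll r/\sqrt{r_4}$ in their precise statement, where $r_4=\|\sigma\|_4^4/\|\sigma\|_\infty^4\in[1,r]$. For the identity, the range grows from $\sqrt n$ to $n$. This linear consequence also follows from the classical Dvoretzky–Milman theorem.

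### 4.2 Choosing the Projection Dimension

The range $m\ll r$ is optimal for every $L$ and $p$. Take $f=L$ and $x-x'=2z$, where $\|z\|=1$ and $|Lz|=R$. The examples collide at their midpoint, so $d(x,x')\le1$. Since $w_x(t)\le tS$, the formula predicts at least $\sqrt{m/r}$. It therefore fails once $m\ge4r$.

For small $m$, the randomness in Proposition 1 comes from a single variable, since $|A(f(x)-f(x'))|$ has the law of $|f(x)-f(x')|\chi_m$. For large $m$ this variable concentrates. The distance then concentrates too, unless $w_x+w_{x'}$ is nearly constant around the relevant level. Proposition 3(c) shows that this happens for only a small fraction of the values of $m$.

### 4.3 The Conflict Graph

The optimal adversarial loss is an increasing function of the conflict graph, which joins oppositely labeled examples with $d(x,x')\le t$ (Bhagoji et al., 2021; 2023). Call its edge set $\mathcal E_t$. Let $\mathcal E_t^\pm$ consist of the oppositely labeled pairs with
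$$|Af(x)-Af(x')|\le(1\pm\delta)\big(w_x(t)+w_{x'}(t)\big).$$
For $K$ examples, Proposition 2 gives $\mathcal E_t\subseteq\mathcal E_t^+$ and $\mathcal E_t^-\subseteq\mathcal E_{(1+\delta)t}$ with probability at least $1-Ke^{-\nu}$, with $\nu$ as defined there. The projected features and one number per example therefore give upper and lower bounds on the loss at nearby budgets.

### 4.4 Three Examples

**Jacobian spectra do not determine the distance.** Let $p=\infty$ and $f(z)=(z_+,(-z)_+)$. This map is $(\mathrm{Id},1/\sqrt2)$-regular, and all its Jacobians have orthonormal columns. Take $x=0$ and $x'=(1,\dots,1)$. For $t\le1$,
$$w_{x'}(t)=\frac{2nt}{\sqrt{2\pi}},\qquad w_x(t)=nt\,E\max(g_1,g_2,0)=\frac{(1+1/\sqrt2)\,nt}{\sqrt{2\pi}}.$$
For $1\ll m\ll n$, the distance exceeds that of the identity by the factor $4/(3+1/\sqrt2)\approx1.08$. Both maps have the same feature gap $|f(x)-f(x')|=\sqrt n$.

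**Large width alone is not enough.** Let $p=2$, and choose $2^n$ points $z_i\in\mathbb B$ at mutual distances at least $1/2$. The map $f(z)=\big((1/4-|z-z_i|)_+\big)_i$ is $1$-Lipschitz, and $w_0(1)$ has order $\sqrt n$. Its image lies in the coordinate axes, so the image of $Af$ has empty interior for $m\ge2$. The variance condition in (2) thus cannot be replaced by a lower bound on $w_x(t)$ at the given budget.

**Concentration can fail at a given $m$.** Let $p=2$. Put $\varphi(s)=\min(s,(2-s)_+)$ and $\phi(y)=\varphi(|y|)\,y/|y|$, with $\phi(0)=0$. Fix $m$, let $n\to\infty$, and take $|x-x'|=2\sqrt{10n/m}$. The map
$$f(z)=\big(z,\ 3\phi(z-x)+3\phi(z-x')\big)$$
has distortion at most $\sqrt{10}$. For $1\le t\le3$,
$$w_x(t)=w_{x'}(t)=E\max_{0\le s\le t}|sg+3\varphi(s)g'|=\sqrt{10n}+O(1),$$
where $g,g'$ are independent. By Proposition 3(a), the events $d\le1.1$ and $d>3$ have limiting probabilities $\Pr[\chi_m<\sqrt m]$ and $\Pr[\chi_m>\sqrt m]$. Both are close to $1/2$ when $m$ is large.

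## 5 Conclusion

For a regular extractor and $m\ll r$, the collision distance is governed by the feature gap between two examples and by their local widths. The Frobenius norm in (1) is the linear special case of local width per unit budget.

**Limitations and Future Work.** Our constants are not optimized and give no numerical guarantee at the size of MNIST or CIFAR-10. The dependence on $\lambda$ is polynomial, but $\lambda$ itself may decay exponentially with depth. Evaluating $w_x(t)$ requires a nonconvex maximization, so the proof does not give an efficient attack. We do not treat $p<2$, or comparison maps $L$ with nonorthogonal columns when $p>2$.

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

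A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

A. N. Bhagoji, D. Cullina, and B. Y. Zhao. A theoretical perspective on the robustness of feature extractors. *Second Workshop on New Frontiers in Adversarial Machine Learning*, 2023.

S. Bubeck, Y. Cherapanamjeri, G. Gidel, and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*, 2021.

C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

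M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.

B. W. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*, 2022.

V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 1971.

A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 2000.

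Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. https://openreview.net/forum?id=2Gx9KzsaYB.

## A Symbol Description

| Symbol | Meaning |
|---|---|
| $w(Y)$, $w_x(t)$ | Gaussian widths of $Y$ and of $f(B(x,t))$ |
| $\sigma,S,R,r,\lambda$ | Parameters from Section 3.2 |
| $\mathbb S^{m-1}$ | Euclidean unit sphere of $\mathbb R^m$ |
| $\mathcal N(Y,\rho)$ | Least size of a Euclidean $\rho$-net contained in $Y$ |
| $Q(a)$ | The box $\prod_i[-a_i,a_i]$ |
| $\Delta_\rho(Z)$ | All increments $h(y)-h(y')$ with $y,y'\in Z$ at distance at most $\rho$, for the map $h$ at hand |
| $c,C$ | Positive absolute constants that may vary between uses |
| $\eta,\beta$ | $\eta=(\lambda/2)^{C_1}$ and $\beta=\eta^3$, for a sufficiently large absolute constant $C_1$ |

## B Analysis of the Distance for Nonlinear Layers

We use four standard facts (see Artstein-Avidan et al., 2015).

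**(G1) Gaussian concentration.** A $\rho$-Lipschitz function of a standard Gaussian vector has variance at most $\rho^2$, and exceeds its mean by $\rho u$ with probability at most $e^{-u^2/2}$. If $Y_1,\dots,Y_K\subseteq\rho\mathbb B$, then $w(\bigcup Y_i)\le\max_i w(Y_i)+\rho\sqrt{2\log K}$.

**(G2) Sudakov–Fernique.** If $h$ is $1$-Lipschitz on $Y$, then $w(h(Y))\le w(Y)$.

**(G3) Chevet–Gordon.** If $Y\subseteq\rho\mathbb B$, then $\sup_{y\in Y}|Ay|\le w(Y)+\rho(\sqrt m+u)$ with probability at least $1-e^{-u^2/2}$.

**(G4) Volume bounds.** If $Y\subseteq s\mathbb B\subset\mathbb R^k$, then $\mathcal N(Y,\rho)\le(1+2s/\rho)^k$. For a convex body $Y\subset\mathbb R^k$, packing and Urysohn's inequality give
$$\mathcal N(Y,\rho)\le\Big(1+\frac{2w(Y)}{\rho\,w(\mathbb B)}\Big)^k\le\exp\big(3w(Y)\sqrt k/\rho\big).$$

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $t>0$ and $0<\delta<1/3$, and let $f$ be $(L,\lambda)$-regular on $B(x,2t)$. Put*
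$$c_\lambda=(\lambda/2)^{C_0},\qquad \nu=c_\lambda\delta^7r.$$
*If all $\sigma_i$ are equal, one may instead put $\nu=c_\lambda\delta^2r/\log^2(2/\delta)$. Suppose $1\le m\le\nu$. Then $c_\lambda tS\le w_x(t)\le tS$, and with probability at least $1-e^{-\nu}$,*
$$Af(B(x,t))\subseteq Af(x)+(1+\delta)\,w_x(t)\,\mathbb B,$$
$$Af(x)+(1-\delta)\,w_x(t)\,\mathbb B\subseteq Af\big(B(x,(1+\delta)t)\big).$$

The second inclusion is the main point. To reach a target in direction $e$, we join the inputs that minimize and maximize $\langle e,Af\rangle$ by a segment. The other $m-1$ output coordinates are independent of this segment. Proposition 4 below steers them continuously with small perturbations, and Brouwer's theorem then gives an exact preimage. The supporting Propositions 4–6 do not rely on Propositions 2 and 3.

*Proof.* **Normalization.** By (2), coordinates with $\sigma_i=0$ do not affect $f$ on $B(x,2t)$, so we delete them. By translation and scaling, assume $x=0$, $f(0)=0$, $t=1$ and $R=1$. Then $S^2=r$. Set
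$$T=\{(\sigma_iz_i)_i:\|z\|\le1\}\subseteq\mathbb B,\qquad h\big((\sigma_iz_i)_i\big)=f(z).$$
The map $h$ is $1$-Lipschitz on $2T$. If $I$ is a band, $\xi$ is uniform on $[-\ell,\ell]^I$, and $y+[-\ell,\ell]^I\subseteq2T$, then
$$\operatorname{Var}h(y+\xi)\ge\lambda^2\ell^2|I|/3.\tag{3}$$

**Size of the width.** Write $\bar w=w(h(T))$. By (G2) and $q\le2$,
$$\bar w\le w(T)=E\|(\sigma_ig_i)_i\|_q\le S.$$
Let $\bar a_i=\sigma_i^q/S^{q-1}$. Then $\sum_i\bar a_i=S$ and $\|(\bar a_i/\sigma_i)_i\|=1$, so $Q(\bar a)\subseteq T$. For large $C_0$, the assumption $\nu\ge1$ gives $\beta S^2\ge1$. Apply Proposition 4 with $a=\bar a$, $Y=\{0\}$ and one Gaussian row. The nonnegative variable $\sup_T\langle g,h\rangle$ exceeds $\beta S$ with probability at least $1/2$. Hence
$$\beta S/2\le\bar w\le S.\tag{4}$$

**Choice of a small box.** We construct positive numbers $a_i$, given by a nondecreasing function of $\sigma_i$, such that
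$$Q(a)\subseteq\delta T,\qquad w\big(\Delta_{|a|}(2T)\big)\le\delta\beta S/4,\qquad \sum_ia_i=\zeta S,\tag{5}$$
where $\zeta\le\delta$ is specified below.

Let $\kappa=(\delta\beta/48)^2$. Choose $b>0$ so that the numbers $a_i^0=\min(\bar a_i,b)$ sum to $\kappa S$. Let $P$ project onto the coordinates with $\bar a_i\ge b$, let $k\ge1$ be their number, and put $\rho=|a^0|$. We have $kb\le\kappa S$ and $\rho^2\le b\kappa S$, so $\rho\sqrt k\le\kappa S$.

On the remaining coordinates, $\sum\sigma_i^q=S^{q-1}\sum\bar a_i\le\kappa S^q$. Thus $w((\mathrm{Id}-P)T)\le\sqrt\kappa S$. By (G4), $\log\mathcal N(2PT,\rho)\le6S\sqrt k/\rho$. Proposition 6 now gives
$$w(\Delta_\rho(2T))\le4\kappa S+4\sqrt\kappa S+\sqrt{12\kappa}\,S\le12\sqrt\kappa S=\delta\beta S/4.$$
So $a=\delta a^0$ satisfies (5), with $\zeta=\delta\kappa$.

If all $\sigma_i$ are equal, we can instead take $a=\zeta\bar a$. Here $S=\sqrt n$ and $|a|\le\zeta$. Proposition 6 with $P=\mathrm{Id}$ and $\mathcal N(2T,\zeta)\le(5/\zeta)^n$ gives $w(\Delta_\zeta(2T))\le5\zeta S\sqrt{\log(5/\zeta)}$. Then (5) holds with $\zeta=c\delta\beta/\sqrt{\log(2/(\delta\beta))}$.

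Put $\gamma=\beta\zeta S$ and $u=\gamma/8$. In either case, for large $C_0$ the corresponding value of $\nu$ satisfies
$$\gamma^2\ge1000\,\nu\log(5S/\gamma).\tag{6}$$
In particular, $u\ge\sqrt m\ge1$. By (4) and $\zeta\le\delta$,
$$2u+\delta\beta S/4\le\delta\bar w.\tag{7}$$

**Outer inclusion.** Since $h(T)\subseteq\mathbb B$, (G3) gives $\sup_T|Ah|\le\bar w+2u\le(1+\delta)\bar w$, except with probability $e^{-u^2/2}$.

**Covering one cylinder.** Fix $e\in\mathbb S^{m-1}$, and let $P_\perp$ project onto $e^\perp$. We show that, except with probability $5\exp(-u^2/2)$, the set $Ah((1+\delta)T)$ contains
$$\mathcal C_e=\{z\in\mathbb R^m:\ |\langle e,z\rangle|\le(1-\delta)\bar w,\ \ |P_\perp z|\le\gamma/2\}.$$

Let $g=A^Te$. By (G1) and (5), except with probability $3\exp(-u^2/2)$, there are $y_+,y_-\in T$ with
$$\pm\langle g,h(y_\pm)\rangle\ge\bar w-u,\qquad\text{and also}\qquad\sup_{\Delta_{|a|}(2T)}\langle g,\cdot\rangle\le\delta\beta S/4+u.\tag{8}$$
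Condition on such a $g$. Let $Y$ be the segment of points $y(s)=\frac{1-s}2y_-+\frac{1+s}2y_+$, $s\in[-1,1]$. Conditionally, $P_\perp A$ is a standard Gaussian map into $e^\perp$. Since $w(h(Y))\le w(Y)\le1$, (G3) gives
$$\sup_Y|P_\perp Ah|\le1+\sqrt m+u\le3\gamma/8,\tag{9}$$
except with probability $\exp(-u^2/2)$.

Suppose $m\ge2$. We have $m\le\gamma^2\le\beta(\zeta S)^2$, so Proposition 4 applies to $P_\perp A$. Except with probability $\exp(-u^2/2)$, it gives a continuous function $\xi(y,\theta)\in Q(a)$, defined for $y\in Y$ and unit vectors $\theta\in e^\perp$, such that
$$\big\langle\theta,\ Ah(y+\xi(y,\theta))-Ah(y)\big\rangle>\gamma.\tag{10}$$
Extend $\xi$ to $|\theta|\le1$ by $\xi(y,\theta)=|\theta|\,\xi(y,\theta/|\theta|)$ and $\xi(y,0)=0$. For $m=1$, take $\xi=0$.

Let $\mathcal D=\{se+\theta:|s|\le1,\ \theta\in e^\perp,\ |\theta|\le1\}$. For any $z\in\mathcal C_e$, define a continuous map on $\mathcal D$ by
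$$F(se+\theta)=Ah\big(y(s)+\xi(y(s),\theta)\big)-z.$$
On the faces $s=\pm1$, we have $\pm\langle e,F\rangle\ge0$, by (7), (8) and the symmetry of $\Delta_{|a|}(2T)$. Where $|\theta|=1$, (9) and (10) give $\langle\theta,F\rangle\ge\gamma-3\gamma/8-\gamma/2>0$. So at each point of $\mathcal D$, $F$ has nonnegative inner product with every vector in the outward normal cone.

Let $\Pi$ be the nearest-point projection onto $\mathcal D$. By Brouwer's theorem, $\omega\mapsto\Pi(\omega-F(\omega))$ has a fixed point. There, $-F$ lies in the outward normal cone, so $-|F|^2\ge0$ and $F=0$. Since $Y+Q(a)\subseteq(1+\delta)T$, the cylinder is covered.

**Covering the ball.** Let $e$ range over a $\gamma/(2S)$-net of $\mathbb S^{m-1}$ with at most $(5S/\gamma)^m$ points. Because $\bar w\le S$, the cylinders $\mathcal C_e$ cover $(1-\delta)\bar w\,\mathbb B$. By (6), the total failure probability is at most
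$$6\,(5S/\gamma)^m\exp(-\gamma^2/128)\le\exp(-\nu).\qquad\square$$

**Proposition 3.** *Let $f$ be $(L,\lambda)$-regular on $\mathbb R^n$, and let $\delta,\nu,m$ be as in Proposition 2. Suppose $v=f(x)-f(x')\ne0$. Write*
$$d=d(x,x'),\qquad W=w_x+w_{x'},\qquad \tau(s)=\min\{t:W(t)=\sqrt s\,|v|\}.$$

*(a) For each $t>0$, with probability at least $1-2e^{-\nu}$,*
$$|Av|>(1+\delta)W(t)\ \Rightarrow\ d>t,\qquad |Av|\le(1-\delta)W(t)\ \Rightarrow\ d\le(1+\delta)t.$$
*This part needs regularity only on $B(x,2t)$ and $B(x',2t)$.*

*(b) With probability at least $1-4e^{-\nu}-2e^{-m\delta^2/2}$,*
$$\tau\big((1-3\delta)^2m\big)<d\le(1+\delta)\,\tau\big((1+3\delta)^2m\big).$$

*(c) Let $\delta\le1/100$, and let $m_0$ be an integer with $1/\delta\le m_0\le\nu/2$. For all but a fraction $C\sqrt\delta\log(2/\lambda)$ of the integers $m\in(m_0,2m_0]$, the inequalities in (b) imply $|\log(d/\tau(m))|\le2\sqrt\delta$.*

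*Proof.* The function $W$ is continuous and nondecreasing. Proposition 2 gives $2c_\lambda St\le W(t)\le2St$. Thus $\tau$ is well defined and nondecreasing, and
$$\frac{\sqrt s\,|v|}{2S}\le\tau(s)\le\frac{\sqrt s\,|v|}{2c_\lambda S}.\tag{11}$$

For (a), apply Proposition 2 at $x$ and $x'$. Two Euclidean balls meet exactly when their radii sum to at least the distance between their centers.

For (b), the chi-squared Chernoff bounds give $\big||Av|-\sqrt m|v|\big|\le\delta\sqrt m|v|$, except with probability $2e^{-m\delta^2/2}$. Apply (a) at $t=\tau((1\pm3\delta)^2m)$. The result follows from $(1+\delta)(1-3\delta)<1-\delta$ and $(1-\delta)(1+3\delta)\ge1+\delta$.

For (c), put $j=\lceil14\delta m_0\rceil\le15\delta m_0$. Both numbers $(1\pm3\delta)^2m$ lie in $[m-j,m+j]$. In the following sum, each increment of $\log\tau$ between consecutive integers is counted at most $2j$ times. By (11),
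$$\sum_{m=m_0+1}^{2m_0}\log\frac{\tau(m+j)}{\tau(m-j)}\le2j\log\frac{\tau(2m_0+j)}{\tau(m_0-j)}\le30\,\delta m_0\log(2/c_\lambda).$$
At most a fraction $30\sqrt\delta\log(2/c_\lambda)$ of the summands exceed $\sqrt\delta$. For every other $m$, (b) gives $|\log(d/\tau(m))|\le\sqrt\delta+\delta$. $\square$

**Proposition 4** (Steering within a box)**.** *Let $T\subseteq\mathbb B$ be as in the normalization above, and let $h$ be $1$-Lipschitz on $2T$ and satisfy (3). Let $Y\subseteq T$ be a segment or a point. Let $a_i>0$ be a nondecreasing function of $\sigma_i$, with $Q(a)\subseteq T$, and put $\Gamma=\sum_ia_i$. If $1\le m\le\beta\Gamma^2$, then with probability at least $1-e^{-\beta\Gamma^2}$ there is a continuous $\xi:Y\times\mathbb S^{m-1}\to Q(a)$ such that, for all $y,\theta$,*
$$\big\langle\theta,\ Ah(y+\xi(y,\theta))-Ah(y)\big\rangle>\beta\Gamma.$$

*Proof.* We select bands of rapidly increasing size and apply Proposition 5 to each in turn.

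**Selecting bands.** For $j\ge0$, let $I_j=\{i:2^{-j}\le a_i<2^{1-j}\}$ and $k_j=|I_j|$. Each nonempty $I_j$ is a band. Since $|a|\le1$, these sets partition the coordinates and $k_j\le4^j$. Also, $\sum_j2^{-j}k_j\ge\Gamma/2$.

Choose the integer $j_0$ with $\Gamma/40<2^{j_0}\le\Gamma/20$. It is positive because $\Gamma^2\ge1/\beta$. Define $\pi_{j_0}=2^{3j_0/2}$, and $\pi_j=2^{-j/2}k_j$ for $j>j_0$. Call $j>j_0$ a *record* if $\pi_j\ge\pi_i$ for all $j_0\le i<j$.

Every $j>j_0$ has $\pi_j\le\pi_i$ for some $i\le j$ that is either $j_0$ or a record. Summing geometric series, with $(1-2^{-1/2})^{-1}<3.5$, gives
$$\frac\Gamma2\le2^{j_0+1}+\sum_{j>j_0}2^{-j/2}\pi_j\le5.5\cdot2^{j_0}+3.5\sum_{j\text{ a record}}2^{-j}k_j.$$
The last sum is therefore at least $\Gamma/16$.

Choose a positive integer $D\le C\log(1/\eta)$ with $\sum_{s\ge D}(s+2)2^{-s/2}\le\eta^2/4$. The records in some residue class modulo $D$ form a set $\mathcal J$ with
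$$\sum_{j\in\mathcal J}2^{-j}k_j\ge\frac\Gamma{16D}.\tag{12}$$
For $j\in\mathcal J$, the record property gives
$$k_j\ge4^{j_0}2^{(j-j_0)/2},\qquad K_j:=\sum_{i\in\mathcal J,\ i<j}k_i\,(j-i+2)\le\eta^2k_j/4.\tag{13}$$
In particular, $k_j\ge m/(1600\eta^3)$ and $j\le2\log_2k_j$.

**Checking the hypotheses of Proposition 5.** For $j\in\mathcal J$, put
$$Q_j=[-2^{-j},2^{-j}]^{I_j},\qquad Y_j=Y+\sum_{i\in\mathcal J,\ i<j}Q_i.$$
These sets are deterministic. We have $Y_j+Q_j\subseteq2T$, so (3) applies at every point of $Y_j$. The span of $Y_j$ has dimension at most $2+K_j\le k_j$, and $m\le\eta^2k_j$.

Place a grid of mesh at most $2^{-j}$ on $Y$ and on each coordinate of the earlier boxes. This needs at most $2^{j+2}$ points on $Y$ and at most $2^{j-i+2}$ points per coordinate of $I_i$. The resulting net of $Y_j$ has radius at most
$$2^{-j}(1+\sqrt{K_j})\le\eta2^{-j}\sqrt{k_j}.$$
The logarithm of its size is at most $j+2+K_j\le\eta k_j$. These inequalities follow from (13) when $C_1$ is large.

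**Composing the steps.** Proposition 5 gives continuous maps $\xi_j:Y_j\times\mathbb S^{m-1}\to Q_j$ for all $j\in\mathcal J$, except with probability
$$\sum_{j\in\mathcal J}e^{-\eta k_j}\le\sum_{s\ge1}\exp\big(-\eta\Gamma^22^{s/2}/1600\big)\le e^{-\beta\Gamma^2}.$$
Starting from $y\in Y$, apply the updates $y\mapsto y+\xi_j(y,\theta)$ in increasing order of $j$. The total displacement is continuous in $(y,\theta)$ and lies in $Q(a)$. The increments of $\langle\theta,Ah\rangle$ add up. By (12), their sum is at least $\lambda^4\Gamma/(144\cdot16D)>\beta\Gamma$. $\square$

**Proposition 5** (Steering within one band)**.** *Let $Q=[-\ell,\ell]^I$ with $|I|=k$. Let $Y$ be a compact set whose span has dimension at most $k$. Let $h$ be $1$-Lipschitz on $Y+Q$, and suppose that $\operatorname{Var}h(y+\xi)\ge\lambda^2\ell^2k/3$ for each $y\in Y$, with $\xi$ uniform on $Q$. Assume*
$$1\le m\le\eta^2k,\qquad \log\mathcal N(Y,\eta\ell\sqrt k)\le\eta k.$$
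*With probability at least $1-e^{-\eta k}$, there is a continuous $\xi:Y\times\mathbb S^{m-1}\to Q$ such that, for all $y,\theta$,*
$$\big\langle\theta,\ Ah(y+\xi(y,\theta))-Ah(y)\big\rangle>\lambda^4\ell k/144.$$

*Proof.* By scaling, take $\ell=1$. Put $\alpha=\lambda/\sqrt6\le1/2$. The constants $c,C$ in this proof do not depend on $C_1$. Since $k\ge\eta^{-2}$, we may assume that $\alpha^4k$ and $\eta k$ are large. The asserted event is an open condition on $A$ alone, so we may use auxiliary randomness to bound its probability.

**A smoothed Jacobian.** Let $\Phi$ be the standard normal distribution function. The map $\psi:\mathbb R^I\to Q$ with coordinates $\psi(z)_i=2\Phi(z_i)-1$ is $1$-Lipschitz and sends the Gaussian law to the uniform law. Define
$$H_y(z)=h(y+\psi(z))-h(y).$$
This map is $1$-Lipschitz, satisfies $|H_y|\le\sqrt k$, and has Gaussian variance at least $2\alpha^2k$.

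Draw standard Gaussian vectors $G,G'\in\mathbb R^I$, independent of each other and of $A$. Set
$$F_y(X)=H_y\big(\sqrt{1-\alpha^2}\,G+\alpha X\big),\qquad M_y=E_X[F_y(X)X^T],$$
where the expectation is over a standard Gaussian $X$. Gaussian integration by parts gives $M_y=E_X\,DF_y(X)$, so $\|M_y\|_{\rm op}\le\alpha$.

For any square-integrable vector function $F$, Bessel's inequality gives $\|E[F(X)X^T]\|_F^2\le E|F(X)|^2$. The constant term $h(y)$ does not contribute to $M_y$. Hence, in Frobenius norm, $M_y$ is $1$-Lipschitz in $y$ and $1$-Lipschitz in $G$.

Let $e_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $H_y$. Then $\sum_{j\ge1}e_j\ge2\alpha^2k$ and $\sum_jje_j=E\|DH_y\|_F^2\le k$. Averaging over $X$ multiplies the degree-$(j-1)$ component of $DH_y$ by $(1-\alpha^2)^{(j-1)/2}$. Therefore
$$E\|M_y\|_F^2=\alpha^2\sum_{j\ge1}j(1-\alpha^2)^{j-1}e_j\ge\alpha^2\sum_{j\ge1}(1-j\alpha^2)e_j\ge\alpha^4k.$$
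By (G1), for each fixed $y$,
$$\Pr\big[\|M_y\|_F^2<3\alpha^4k/4\big]\le e^{-c\alpha^4k}.\tag{14}$$

**One step in one direction.** Define
$$\Sigma_y=(\mathrm{Id}-M_y^TM_y)^{1/2},\qquad X_{y,\theta}=M_y^TA^T\theta+\Sigma_yG',$$
$$\xi_{y,\theta}=\psi\big(\sqrt{1-\alpha^2}\,G+\alpha X_{y,\theta}\big).$$
Fix $(y,\theta)$, condition on $G$, and drop the subscripts. Both $g=A^T\theta$ and $X$ are standard Gaussian vectors. They are jointly Gaussian, with $E[gX^T]=M$. Given $X$, the vector $g$ has mean $MX$ and covariance $\mathrm{Id}-MM^T$. Thus
$$\langle g,F(X)\rangle=\langle MX,F(X)\rangle+Z,$$
where, given $X$, the variable $Z$ is centered Gaussian with variance at most $k$.

The first term has mean $\|M\|_F^2$. It equals $(V_+^2-V_-^2)/4$, where $V_\pm=|MX\pm F(X)|$. Each $V_\pm$ is $1$-Lipschitz in $X$ and has mean at most $2\sqrt k$. Take $s=\alpha^4\sqrt k/20$. By (G1), except with probability $6e^{-s^2/2}$,
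$$|V_\pm^2-EV_\pm^2|\le s(4\sqrt k+s)+1,\qquad |Z|\le s\sqrt k.$$
On this event, $\langle g,F(X)\rangle\ge\|M\|_F^2-\alpha^4k/4$. Together with (14), this shows that
$$\big\langle\theta,\ Ah(y+\xi_{y,\theta})-Ah(y)\big\rangle\ge\alpha^4k/2\tag{15}$$
fails with probability at most $Ce^{-c\alpha^8k}$.

**Stability of the step.** Call $(y,\theta)$ and $(y',\theta')$ *neighbors* if $|y-y'|\le4\eta\sqrt k$ and $|\theta-\theta'|\le4\eta$. We have $\Sigma_y,\Sigma_{y'}\succeq\mathrm{Id}/2$ and
$$\Sigma_y^2-\Sigma_{y'}^2=\Sigma_y(\Sigma_y-\Sigma_{y'})+(\Sigma_y-\Sigma_{y'})\Sigma_{y'}.$$
Taking the Frobenius inner product with $\Sigma_y-\Sigma_{y'}$ gives
$$\|\Sigma_y-\Sigma_{y'}\|_F\le\|\Sigma_y^2-\Sigma_{y'}^2\|_F\le2\alpha\|M_y-M_{y'}\|_F\le|y-y'|.$$

Given $G$, the difference $X_{y,\theta}-X_{y',\theta'}$ is a linear function of the Gaussian vector $(A,G')$. This function has operator norm at most $2$, because each of its two terms has identity covariance. For neighbors, its root mean square is at most
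$$2|y-y'|+\sqrt k\,|\theta-\theta'|\le12\eta\sqrt k.$$
By (G1), except with probability $e^{-6\eta k}$,
$$|\xi_{y,\theta}-\xi_{y',\theta'}|\le12\eta\sqrt k+2\sqrt{12\eta k}\le8\sqrt{\eta k}.\tag{16}$$

**Uniform control of increments.** The set $Y+Q$ spans at most $2k$ dimensions, and $\mathcal N(Y+Q,2\eta\sqrt k)\le e^{\eta k}(3/\eta)^k$. Fix $\rho\ge2\eta\sqrt k$. Apply Proposition 6, with $P$ the projection onto this span, and then (G3). Except with probability $e^{-k/2}$,
$$\sup_{z\in\Delta_\rho(Y+Q)}|Az|\le C\rho\sqrt{k\log(1/\eta)}.\tag{17}$$

**Interpolation.** Let $\{(y_i,\theta_i)\}$ be the product of an $\eta\sqrt k$-net of $Y$ and an $\eta$-net of $\mathbb S^{m-1}$. We can take its size to be at most $e^{\eta k}(3/\eta)^m\le e^{2\eta k}$. Write $\xi_i=\xi_{y_i,\theta_i}$.

We require (15) at every net point, (16) for every pair of neighboring net points, and (17) for $\rho=9\sqrt{\eta k}$ and $\rho=\sqrt k$. For large $C_1$, the failure probability is at most
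$$Ce^{2\eta k-c\alpha^8k}+e^{-2\eta k}+2e^{-k/2}\le e^{-\eta k}.$$

Take a continuous partition of unity $(\omega_i)$ subordinate to the open cover
$$\{(y,\theta):|y-y_i|<2\eta\sqrt k,\ |\theta-\theta_i|<2\eta\}.$$
Set $\xi(y,\theta)=\sum_i\omega_i(y,\theta)\,\xi_i$. This function is continuous and takes values in $Q$.

Fix $(y,\theta)$ and an index $i$ with $\omega_i(y,\theta)>0$. All net points with positive weight are neighbors of $(y_i,\theta_i)$, so $|\xi(y,\theta)-\xi_i|\le8\sqrt{\eta k}$. By (17), replacing $y+\xi(y,\theta)$ by $y_i+\xi_i$ and $y$ by $y_i$ changes $Ah(y+\xi)-Ah(y)$ by at most $Ck\sqrt{\eta\log(1/\eta)}$ in norm. Then, since $|\xi_i|\le\sqrt k$, replacing $\theta$ by $\theta_i$ changes the inner product by at most $C\eta k\sqrt{\log(1/\eta)}$. By (15),
$$\big\langle\theta,\ Ah(y+\xi(y,\theta))-Ah(y)\big\rangle\ge\frac{\alpha^4k}2-Ck\sqrt{\eta\log(1/\eta)}>\frac{\alpha^4k}4=\frac{\lambda^4k}{144}.\qquad\square$$

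**Proposition 6** (Width of short increments)**.** *Let $h$ be $1$-Lipschitz on a compact set $Z$, and let $P$ be an orthogonal projection of rank at most $k$. For $\rho>0$,*
$$w(\Delta_\rho(Z))\le4\rho\sqrt k+2w\big((\mathrm{Id}-P)Z\big)+\rho\sqrt{2\log\mathcal N(PZ,\rho)}.$$

*Proof.* For each point $z_i$ of a smallest $\rho$-net of $PZ$, let $Z_i=\{y\in Z:|Py-z_i|\le2\rho\}$. Any two points of $Z$ at distance at most $\rho$ lie in a common $Z_i$. Thus $\Delta_\rho(Z)$ is covered by the sets $\rho\mathbb B\cap(h(Z_i)-h(Z_i))$. By (G2), each of them has width at most
$$2w(Z_i)\le4\rho\sqrt k+2w\big((\mathrm{Id}-P)Z\big).$$
The bound for unions in (G1) completes the proof. $\square$
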